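\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\pack}{\mathsf{pack}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Information-Theoretic Thresholds for\\ Linear Regression Shuffled by a Finite Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model $y=g_*X\beta_*+w$, in which $X$ is an $n\times d$ standard Gaussian design, $w$ is white Gaussian noise, $\beta_*$ is unknown, and $g_*$ is an unknown element of a given finite group $G$ of orthogonal matrices. Permutations give shuffled regression, and sign changes give real phase retrieval. Since a global sign can be absorbed in $\beta_*$, we take $G\supsetneq\{\pm I\}$. For every such group of order at most $\exp(e^n)$, with $n$ large and $d/n$ bounded away from one from below, we show that the minimax signal-to-noise ratio for recovering $\pm g_*$ is, up to constant factors,
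\[
\max\Big\{s_0,\ \sqrt{s_0\,d/n},\ |G|^{2/(n-d)}-1\Big\}.
\]
Here $s_0$ does not depend on $d$ and is read off from the Molien series of $G$. Least squares attains this threshold. More generally, we determine at every signal-to-noise ratio how many group elements the data cannot exclude, up to constant factors in the ratio and in the count. For the symmetric group with $d/n\to\rho<1$, the critical exponents for exact and almost exact recovery are $\max\{4,2/(1-\rho)\}$ and $2/(1-\rho)$.
\end{abstract}

\section{Introduction}

Let $G$ be a known finite group of $n\times n$ orthogonal matrices. We are given $X\in\R^{n\times d}$, with $1\le d<n$, and
\begin{equation}\label{eq:model}
y=g_*X\beta_*+w .
\end{equation}
The entries of $X$ are independent $\calN(0,1)$, the noise $w\sim\calN(0,\sigma^2I)$ is independent of $X$, and both $g_*\in G$ and $\beta_*\in\R^d$ are unknown. We ask how large
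\[
\SNR\triangleq\norm{\beta_*}^2/\sigma^2
\]
must be for $g_*$ to be recoverable.

When $G$ consists of all permutations, \eqref{eq:model} is shuffled linear regression \cite{PWC18,UHV18}. Other groups describe other ways of losing the correspondence between covariates and responses. Records may be shuffled only within blocks, a periodic series may have an unknown time origin, responses may sit on the edges of an unlabeled graph, or their signs may be missing. Models of this kind are known collectively as homomorphic sensing \cite{TP19}.

For permutations, Pananjady, Wainwright and Courtade \cite{PWC18} showed that the required $\SNR$ is polynomial in $n$ when $d/n$ is bounded away from one. Lufkin, Wu and Xu \cite{LWX24} found that the exponent is $4$ whenever $d=o(n)$, exactly as if $\beta_*$ were known. They asked what happens when $d$ is proportional to $n$. Behind this is a broader question: what does it cost not to know $\beta_*$, and which features of the shuffling determine that cost?

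We answer this up to constant factors for all finite groups of order at most $\exp(e^n)$, when $n$ is large and $d/n$ is bounded away from one. Only two numbers attached to the group matter. One is its order. The other, $s_0$, is defined by its Molien series and plays the role of the threshold for known coefficients. Unknown coefficients add two obstructions. At weak signal, $\beta_*$ cannot be estimated even from aligned data, and one needs $\SNR\gtrsim\sqrt{s_0d/n}$. At strong signal, the $n-d$ residual dimensions must distinguish $|G|$ hypotheses, and one needs $\SNR\gtrsim|G|^{2/(n-d)}-1$. Our main result is that there are no other obstructions, whatever the subgroup structure of $G$.

\section{Maximum likelihood and the Molien series}

The parameters $(g,\beta)$ and $(-g,-\beta)$ give the same distribution. We therefore assume throughout that
\begin{equation}\label{eq:sign}
\{\pm I\}\subsetneq G,
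\end{equation}
and aim to recover $g_*$ up to sign. If a group $\Gamma$ does not contain $-I$, passing to $G=\pm\Gamma$ leaves the model unchanged, and recovery up to sign in $G$ is exact recovery in $\Gamma$.

Let $\calP_g$ be the projection onto the column span of $gX$. After minimizing over $\beta$, the maximum likelihood (least squares) estimator is
\begin{equation}\label{eq:mle}
\hat g\in\mathop{\rm argmax}_{g\in G}\norm{\calP_g y}^2 .
\end{equation}

For $g\in G$ put $A_g\triangleq(I-g)^\top(I-g)$. With $x\sim\calN(0,I)$ and $t\ge0$, define
\begin{equation}\label{eq:Z}
z_t(g)\triangleq\E\, e^{-t\norm{x-gx}^2/2}=\det(I+tA_g)^{-1/2},
\qquad
Z(t)\triangleq\sum_{g\in G}z_t(g).
\end{equation}
For a permutation, $z_t(g)$ is a case of the moment generating function that \cite[Lemma 7]{LWX24} evaluates as a product over cycles. Our starting point is that this product is a characteristic polynomial. If $t=q/(1-q)^2$ with $0\le q<1$, then $I+tA_g=(1-q)^{-2}(I-qg)^\top(I-qg)$, so
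\[
Z(t)=|G|\,(1-q)^nM_G(q),\qquad M_G(q)\triangleq\frac1{|G|}\sum_{g\in G}\frac1{\det(I-qg)} .
\]
The function $M_G$ is the Molien series of $G$. Its $j$th coefficient is the dimension of the space of homogeneous $G$-invariant polynomials of degree $j$ \cite{Sta79}.

The function $Z$ decreases strictly from $|G|$ to $1$. We define $s_0=s_0(G)$ by
\begin{equation}\label{eq:s0}
Z(s_0)=3/2 .
\end{equation}

\section{Main results}\label{sec:results}

Write $k\triangleq n-d$ and $\nu\triangleq n/k$. The factors $C^\nu$ below are constants when $d/n$ is bounded away from one. Let
\begin{equation}\label{eq:sstar}
s_*\triangleq\max\Big\{s_0,\ \sqrt{s_0\,d/n},\ |G|^{2/k}-1\Big\}.
\end{equation}

\begin{theorem}[Exact recovery]\label{thm:main}
There are absolute constants $C,c,n_0>0$ such that the following hold for every finite group satisfying \eqref{eq:sign} and all $1\le d<n$.
\begin{enumerate}
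\item[(a)] Suppose $|G|\le\exp(e^n)$. If $K\ge1$ and $\SNR\ge KC^\nu s_*$, then
$\Prob[\hat g\ne\pm g_*]\le K^{-1/2}+e^{-n}$.
\item[(b)] Suppose $n\ge n_0$. For every estimator $\tilde g$, even one that knows $\sigma$, there are $g_*,\beta_*$ with $\SNR\ge C^{-\nu}s_*$ such that $\Prob[\tilde g\ne\pm g_*]\ge c$.
\end{enumerate}
\end{theorem}

The next result describes what can be learned below the threshold. Define
\begin{equation}\label{eq:N}
\tau(s)\triangleq\min\{s,\ s^2n/d\},\qquad
N(s)\triangleq\max\Big\{Z(\tau(s)),\ |G|(1+s)^{-k/2}\Big\}.
\end{equation}
The wrong elements that fit the data at least as well as the truth form the set
\[
\calR\triangleq\{g\in G\setminus\{\pm g_*\}:\norm{\calP_gy}\ge\norm{\calP_{g_*}y}\}.
\]
A \emph{list of size $L$} is an estimator whose value is a subset of $G$ with at most $L$ elements. It \emph{succeeds} if it contains $g_*$.

\begin{theorem}[Residual ambiguity]\label{thm:list}
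Let $G$ be a finite group satisfying \eqref{eq:sign}, let $1\le d<n$, and let $s>0$.
\begin{enumerate}
\item[(a)] Suppose $|G|\le\exp(e^n)$ and $\SNR\ge C^\nu s$, where $C$ is an absolute constant. Then
\begin{equation}\label{eq:rivals}
\E|\calR|\le2\big(Z(\tau(s))-1\big)+e^{-n}N(s)\le3N(s).
\end{equation}
If $s\ge1$, this remains true when each $g\in\calR$ is counted with weight $\exp(\frac1{16}\min_\pm\norm{g\pm g_*}_F^2)$.
\item[(b)] Let $0<p<1$. If a list of size $L$ succeeds with probability at least $p$ for all $g_*,\beta_*$ with $\SNR\ge s$, then $L\ge N(C_p^\nu s)/C_p$, where $C_p$ depends only on $p$.
\end{enumerate}
\end{theorem}

By (a) and Markov's inequality, the $\lceil 3N(s)/\epsilon\rceil+2$ best-fitting elements contain $g_*$ with probability at least $1-\epsilon$. By (b), no method does better, up to constant factors in the list size and in the $\SNR$, when $\nu$ is bounded.

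Table~\ref{tab} evaluates \eqref{eq:sstar} for several groups; the calculations are in Appendix~\ref{app:examples}. Each of the three terms dominates in some example.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
Unknown transformation & $s_0$ & Exact recovery threshold\\ \hline
Any permutation & $n^4$ & $\max\{n^4,\ n^{2\nu}\}$\\
Permutation within blocks of size $r\ge2$ & $(nr)^2$ & $\max\{(nr)^2,\ r^{2\nu}\}$\\
Sign changes & $n^2$ & $n^2$\\
Cyclic shift & $\frac{\log n}{n}$ & $\frac1n\max\{\log n,\ \sqrt{d\log n}\}$\\
Vertex relabeling, acting on $n=\binom m2$ pairs & $\frac{\log m}{m}$ & $\max\big\{\frac{\log m}{m},\ (\frac{d\log m}{m^3})^{1/2}\big\}$
\end{tabular}
\caption{Thresholds up to constant factors, for large $n$ and bounded $\nu=n/(n-d)$.}\label{tab}
\end{table}

For permutations we also obtain the exponent for almost exact recovery, which means matching a $1-o(1)$ fraction of the rows correctly with probability $1-o(1)$.

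\begin{corollary}\label{cor:sym}
Consider all permutations, with $d/n\to\rho\in[0,1)$. Put $\alpha=\max\{4,2/(1-\rho)\}$ for exact recovery and $\alpha=2/(1-\rho)$ for almost exact recovery. For each fixed $\epsilon>0$, the estimator \eqref{eq:mle} achieves recovery uniformly over $\SNR\ge n^{\alpha+\epsilon}$, and no estimator does so uniformly over $\SNR\ge n^{\alpha-\epsilon}$.
\end{corollary}

The case $\rho=0$ is the theorem of \cite{LWX24}, where it was conjectured that the thresholds depend on $\rho$ once $\rho>0$. This is so for almost exact recovery. For exact recovery, the exponent stays at $4$ until $\rho=1/2$.

\section{Further related work}

Uniqueness of $\beta_*$ without noise was established for permutations in \cite{UHV18}, and for more general families of linear maps in \cite{Dok19,TP19}. For permutations with noise, estimating $\beta_*$ without recovering the matching is studied in \cite{HSS17,GWX26}, and can be possible at a much smaller $\SNR$.

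When $\beta_*$ is known, \eqref{eq:model} asks to align two correlated Gaussian vectors. For databases \cite{DCK19,KNW22,WWXY22} and weighted graphs \cite{Gan20,WXY22} the thresholds are known, in several regimes with exact constants, which our method does not give. P\'olya's cycle index enters the related detection problem in \cite{BH05,JWX25}. A term analogous to $\sqrt{s_0d/n}$ arises in clustering with unknown centers \cite{Nda22}.

Two steps of our proof have precedents for abelian groups. Samorodnitsky's inequality bounds the weight enumerator of a linear code by its performance under erasures \cite{Sam20,HSS21}, in the spirit of Lemma~\ref{lem:oracle}. Approximate log-convexity of the Gaussian mass of a lattice, an analogue of Lemma~\ref{lem:convex}, is used in \cite{RS24}.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:list}}

We normalize $\sigma=1$. The proof has two main difficulties.

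First, a competitor $g$ can win because the span of $gX$ happens to pass close to $y$. This can occur at any size of the displacement $\norm{X\beta_*-gX\beta_*}$, so the union bound has one term for each scale. We show that the two extreme scales dominate (Lemma~\ref{lem:convex}). The reason is that the quotient $\R^n/G$ is nonnegatively curved.

Second, $Z$ is an expectation, and could in principle be dominated by rare designs. For permutations one can rule this out by examining transpositions, but a general group has no distinguished small elements. We instead transport the rare designs to typical ones by a map that commutes with $G$ (Lemma~\ref{lem:oracle}).

All lemmas are proved in the appendix. Put
\[
a(g)\triangleq\Tr A_g=\norm{I-g}_F^2\le4n,\qquad U_t(g)\triangleq\Tr\big(I-(I+tA_g)^{-1}\big).
\]
We will use that $K\tau(s)\le\tau(Ks)\le K^2\tau(s)$ for $K\ge1$, together with the following estimates.

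\begin{lemma}\label{lem:basic}
For any nontrivial finite orthogonal group $G$, any $g\in G$ and $K\ge1$:
\begin{enumerate}
\item[(i)] $z_t(g)\ge(1+4t)^{-n/2}$, and hence $|G|\le(1+4t)^{n/2}Z(t)$. For $t\le1$, we have $e^{-ta(g)/2}\le z_t(g)\le e^{-ta(g)/10}$.
\item[(ii)] $z_{Kt}(g)\le K^{-U_t(g)/2}z_t(g)$. For $t\ge1$, we have $U_t(g)\ge a(g)/5$.
\item[(iii)] $Z(Ks_0)-1\le K^{-1/2}$ and $Z(|G|^4)\le2$.
\end{enumerate}
\end{lemma}

\subsection{Proof of the upper bounds}

By invariance of the noise we may take $g_*=I$. Put $x=X\beta_*/\norm{\beta_*}\sim\calN(0,I)$.

\begin{lemma}[Extreme scales dominate]\label{lem:convex}
For any finite orthogonal group, any $b\in\R$ and $1\le u\le T$,
\[
u^bZ(u)\le e^{14n}\max\{|G|,\ T^bZ(T)\}.
\]
\end{lemma}

The next lemma handles one competitor. The variable $B_g$ comes from the random projection argument of \cite{PWC18}, also used in \cite{LWX24}.

\begin{lemma}\label{lem:pair}
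For each $g\ne\pm I$ there is a function $B_g=B_{-g}$ of $X$ that is independent of $x$, has a law not depending on $g$, and satisfies
\begin{equation}\label{eq:beta}
\Prob[B_g\le b]\le(e\nu b)^{k/2}\qquad\text{for all }b>0,
\end{equation}
such that for $0<\lambda\le1/8$,
\begin{equation}\label{eq:chernoff}
\Prob[g\in\calR\mid X]\le\sum_{h=\pm g}\exp\Big(4\lambda^2\Tr(A_h\calP_I)-\frac{\lambda\,\SNR\,B_g}{3}\norm{x-hx}^2\Big).
\end{equation}
Moreover, $\E\exp(\theta\Tr(A_h\calP_I))\le\exp(2\theta a(h)d/n)$ for $0\le\theta\le1/8$ and $h\in G$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:list}(a)]
\emph{Strong signal: $s\ge1$.} Here $\tau(s)=s$, and we prove the weighted bound. The weight is the same for $g$ and $-g$, and is at most $e^{a(g)/16}$. Apply \eqref{eq:chernoff} with $\lambda=1/8$ and use $\Tr(A_h\calP_I)\le a(h)$. If $W$ has the law of $\SNR\,B_g/12$, the expected weighted count is at most
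\begin{equation}\label{eq:fading}
2\sum_{g\ne\pm I}e^{a(g)/8}\,\E\, z_W(g).
\end{equation}
By Lemma~\ref{lem:basic}(ii), $z_{4s}(g)\le2^{-a(g)/5}z_s(g)\le e^{-a(g)/8}z_s(g)$. So the event $W\ge4s$ contributes at most $2(Z(s)-1)$ to \eqref{eq:fading}.

Cover $[0,4s)$ by $[0,1)$ and the intervals $[u,2u)$, where $u$ ranges over those of $1,2,4,\dots$ that are less than $4s$. By \eqref{eq:beta}, the event $W<4s$ contributes at most
\[
2e^{n/2}\Big(\frac{24e\nu}{\SNR}\Big)^{k/2}\Big(|G|+\sum_uu^{k/2}Z(u)\Big).
\]
Put $Q=(4s)^{k/2}N(s)$, so that $|G|\le Q$. There are at most $1+4\log_2|G|\le6e^n$ terms with $u\le|G|^4$. Each is at most $e^{14n}Q$, by Lemma~\ref{lem:convex} with $T=4s$. The other terms have $Z(u)\le2$, so a geometric series bounds their sum by $7Q$. Since $n\ge2$, the contribution is at most
\[
e^{17n}\Big(\frac{96e\nu s}{\SNR}\Big)^{k/2}N(s).
\]
This is at most $e^{-n}N(s)$ once $\SNR/s\ge96e\nu e^{36\nu}$, which holds for large enough $C$.

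\emph{Weak signal: $s<1$.} Write $\tau=\tau(s)<1$, and set
\[
\lambda=\frac{\tau}{8s},\qquad T=e^{10},\qquad b=\frac{6Ts}{\SNR}.
\]
Then $\lambda\le1/8$ and $\lambda^2d/n\le\tau/64$. Use \eqref{eq:chernoff} on the event $B_g\ge b$, followed by the Cauchy--Schwarz inequality and the last part of Lemma~\ref{lem:pair} with $\theta=8\lambda^2$. This gives
\[
\Prob[g\in\calR]\le(e\nu b)^{k/2}+\sum_{h=\pm g}e^{\tau a(h)/8}\,z_{T\tau}(h)^{1/2}.
\]
The eigenvalues of $\tau A_h$ lie in $[0,4]$, and on this interval $\frac14\log(1+Tr)\ge\frac58r$ by concavity. Each term of the last sum is therefore at most $e^{-\tau a(h)/2}\le z_\tau(h)$. Summing over $g$ and using $|G|\le5^{n/2}Z(\tau)$, we get
\[
\E|\calR|\le2(Z(\tau)-1)+5^{n/2}\Big(\frac{6eT\nu s}{\SNR}\Big)^{k/2}Z(\tau).
\]
For large enough $C$ this implies \eqref{eq:rivals}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $s=Ks_*$. Then $\tau(s)\ge K\tau(s_*)\ge Ks_0$ and $N(s)\le3/2$. Since $\calR=-\calR$, an error implies $|\calR|\ge2$. The claim follows from \eqref{eq:rivals} and Lemma~\ref{lem:basic}(iii).
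\end{proof}

\subsection{Proof of the lower bounds}

There is one lemma for each term of \eqref{eq:sstar}. In all three, $g_*$ is uniform on $G$, and lists may be randomized. The symbol $C_p\ge1$ denotes a constant that depends only on $p$ and may change from line to line.

\begin{lemma}[Known coefficients]\label{lem:oracle}
Let $G$ be any finite orthogonal group, in any dimension. Suppose we observe $x$ and $\sqrt s\,g_*x+w$, where $x,w$ are independent standard Gaussian vectors. If a list of size $L$ succeeds with probability at least $p>0$, then $Z(C_ps)\le C_pL$.
\end{lemma}

For the other two lemmas, draw $\beta_*\sim\calN(0,\frac{s'}dI_d)$ in \eqref{eq:model}, independently of everything else.

\begin{lemma}[Weak signal]\label{lem:weak}
If a list of size $L$ succeeds under this prior with probability at least $p>0$, and $280\tau(s')/p\le t\le1$, then
\[
2+\sum_{h\ne\pm I}z_t(h)\le\frac{e^{0.01/p}}p\,L .
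\]
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
If a list of size $L$ succeeds under this prior with probability at least $p>0$, and $s'\ge1$, then $|G|\le C_p^n(s')^{k/2}L$.
\end{lemma}

We take $s'=K_0s$ with $K_0=3\cdot10^4$. By the Chernoff bound, $\Prob[\norm{\beta_*}^2<s]\le(e/K_0)^{d/2}\le0.01$. Thus success with probability $p$ whenever $\SNR\ge s$ implies success with probability at least $0.99p$ under the prior. We also note that for $C_1\ge1$,
\begin{equation}\label{eq:dich}
C_1\tau(s)>1\quad\Longrightarrow\quad s>1/C_1\ \text{ and }\ \tau(s)\ge\min\{s,s^2\}\ge s/C_1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:list}(b)]
Fix $\beta_*=\sqrt s\,e_1$ and regard the other columns of $X$ as randomization. Lemma~\ref{lem:oracle} gives
\begin{equation}\label{eq:or}
Z(C_ps)\le C_pL .
\end{equation}
Let $C_1=300K_0^2/p$. If $C_1\tau(s)\le1$, Lemma~\ref{lem:weak} gives $Z(C_1\tau(s))\le C_pL$. Otherwise, combine \eqref{eq:dich} with \eqref{eq:or}. In both cases, after enlarging $C_p$,
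\[
Z(\tau(C_ps))\le Z(C_p\tau(s))\le C_pL .
\]

It remains to bound the second term of $N$. If $s\ge1$, Lemma~\ref{lem:count} gives $|G|\le L(C_p^\nu s)^{k/2}$. If $s<1$, then \eqref{eq:or}, Lemma~\ref{lem:basic}(i) and convexity of $s\mapsto(1+4C_ps)^\nu$ on $[0,1]$ give
\[
|G|\le C_pL(1+4C_ps)^{n/2}\le C_pL\big(1+(1+4C_p)^\nu s\big)^{k/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $\tilde g$ has error probability less than $c\le0.01$ whenever $\SNR\ge s$. It suffices to prove $s_*<C^\nu s$. The list $\{\pm\tilde g\}$ has size two, and succeeds with probability at least $0.98$ under the prior.

We first show that
\begin{equation}\label{eq:s0tau}
s_0\le C_3\tau(s)
\end{equation}
for an absolute constant $C_3$. Let $C_1=300K_0^2$ and $t=C_1\tau(s)$. If $t\le1$, Lemma~\ref{lem:weak} gives $\sum_{h\ne\pm I}z_t(h)\le0.07$. This sum is nonempty, and each term is at least $z_t(-I)=(1+4t)^{-n/2}$. Hence $Z(t)<3/2$ and $s_0<t$.

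If $t>1$, then $s>1/C_1$ by \eqref{eq:dich}. Fix $\beta_*=\sqrt s\,e_1$, let $x=Xe_1$, and choose the sign of $\tilde g$ so that $\ip{\tilde gx}y\ge0$. The result equals $g_*$ except with probability
\[
c+\Prob[\ip{g_*x}y\le0]\le c+\E\, e^{-s\norm x^2/2}\le c+(1+1/C_1)^{-n/2}.
\]
Let $C_2$ be the constant of Lemma~\ref{lem:oracle} for $p=1/2$, and fix an integer $m$ with $(3/2)^m>C_2$. Choose $c$ and $n_0$ so that the last display is at most $1/(2m)$. Now apply the estimator to each of $m$ independent copies of the problem. This gives a list of size one for the block-diagonal group $G^m$ that succeeds with probability at least $1/2$. The function \eqref{eq:Z} for $G^m$ is $Z^m$, so $Z(C_2s)^m\le C_2$. Hence $s_0<C_2s\le C_1C_2\tau(s)$, and \eqref{eq:s0tau} is proved.

Inequality \eqref{eq:s0tau} bounds the first two terms of $s_*$ by a constant times $s$. For the third, if $s\ge1$, Lemma~\ref{lem:count} gives $|G|^{2/k}\le C_4^\nu s$ with $C_4$ absolute. If $s<1$, Lemma~\ref{lem:basic}(i) gives $|G|\le\frac32(1+4C_3s)^{n/2}$. Since $\frac32\le|G|^{1/2}$, we obtain
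\[
|G|^{2/k}-1\le(1+4C_3s)^{2\nu}-1\le(1+4C_3)^{2\nu}s .\qedhere
\]
\end{proof}

\section{Conclusions and open problems}

For a Gaussian design with $d/n$ bounded away from one, and a group of at most doubly exponential order, the recovery threshold is determined up to constants by $s_0$ and $|G|$. Our constants are large and have not been optimized. Three questions remain.

First, the factor $C^\nu$ deteriorates as $d/n\to1$. In that range the Gaussian-prior likelihood uses small singular values of $X$ that least squares ignores, and a different estimator may be needed.

Second, the assumption $|G|\le\exp(e^n)$ is used only to count the scales in \eqref{eq:fading}. We do not know whether it can be dropped.

Third, our results concern one response and say nothing about running time. It would be interesting to find the analogue of \eqref{eq:sstar} for an unknown coefficient matrix, and to identify the groups for which the threshold can be attained efficiently.

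\appendix
\section{Additional proofs}

For $u\in\R^n$ define the orbit sum
\[
\Theta_t(u)\triangleq\sum_{g\in G}e^{-t\norm{u-gu}^2/2}.
\]
It is $G$-invariant and nonincreasing along rays from the origin, and $Z(t)=\E\,\Theta_t(x)$ for $x\sim\calN(0,I)$.

\subsection{Proof of Lemma \ref{lem:basic}}

Let $r_1,\dots,r_n\in[0,4t]$ be the eigenvalues of $tA_g$. Part (i) follows from this range and from $r/5\le\log(1+r)\le r$ on $[0,4]$.

Put $u_i=r_i/(1+r_i)$, so that $U_t(g)=\sum_iu_i$. For $t\ge1$ we have $U_t(g)\ge U_1(g)\ge a(g)/5$. Also,
\begin{equation}\label{eq:ratio}
\Big(\frac{z_t(g)}{z_{Kt}(g)}\Big)^2=\prod_i\big(1+(K-1)u_i\big)\ge\max\big\{K^{U_t(g)},\ 1+(K-1)U_t(g)\big\}.
\end{equation}
This proves (ii).

For $t=s_0$ and $g\ne I$ we have $z_t(g)\le1/2$. Hence $U_t(g)\ge1-\prod_i(1-u_i)=1-z_t(g)^2\ge3/4$, and \eqref{eq:ratio} gives $Z(Ks_0)-1\le\frac12(3K/4)^{-1/2}\le K^{-1/2}$. Finally, each $g\ne I$ has an eigenvalue $\omega\ne1$ that is a root of unity of order at most $|G|$. Then $|1-\omega|\ge4/|G|$, so $z_{|G|^4}(g)\le1/(4|G|)$. \qed

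\subsection{Packing numbers and the proof of Lemma \ref{lem:convex}}

Let $\mathsf d(u,v)=\min_{g}\norm{u-gv}$ be the quotient distance. Let $\pack(\epsilon)$ be the largest size of a subset of the closed unit ball whose points have pairwise quotient distances greater than $\epsilon$.

\emph{Step 1: comparison with $Z$.} We claim that for $t\ge1$,
\begin{equation}\label{eq:packZ}
e^{-3n}\,\pack(t^{-1/2})\le\frac{t^{n/2}Z(t)}{|G|}\le e^{2n}\,\pack(t^{-1/2}).
\end{equation}
Scale a largest packing by $\sqrt n$, obtaining points $u_i$ at quotient distances greater than $r=\sqrt{n/t}$.

Let $f_i(y)$ be the number of $g$ with $\norm{y-gu_i}\le r/2$. The functions $f_i$ have disjoint supports inside the ball of radius $\frac32\sqrt n$. If $g$ and $g'$ are both counted by $f_i(y)$, then $\norm{y-gg'^{-1}y}\le r$. Therefore $\Theta_t(y)\ge e^{-n/2}f_i(y)$. A ball of radius $r/2$ contains a cube of side $t^{-1/2}$, so $\int f_i\ge|G|t^{-n/2}$. The Gaussian density is at least $(2\pi)^{-n/2}e^{-9n/8}$ on the supports. Integrating gives the left inequality.

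For the right inequality, note that $\Prob[\norm x\le\sqrt n]\ge1/2$. Since $\Theta_t$ is nonincreasing along rays,
\[
Z(t)\le2(2\pi)^{-n/2}\int_{\norm y\le\sqrt n}\Theta_t(y)\,dy .
\]
By maximality, each $y$ in this ball satisfies $\norm{y-hu_i}\le r$ for some $i$ and $h\in G$. Then $\norm{y-ghu_i}^2\le2\norm{y-gy}^2+2r^2$ for all $g$, so
\[
\Theta_t(y)\le e^{n/2}\sum_i\sum_ge^{-t\norm{y-gu_i}^2/4}.
\]
Integrating gives $Z(t)\le2(2e/t)^{n/2}|G|\,\pack(t^{-1/2})$, which proves \eqref{eq:packZ}.

\emph{Step 2: contraction.} Suppose $\norm{v-u}=\mathsf d(v,u)$ and $\norm{v'-u}=\mathsf d(v',u)$. For every $g$,
\[
\ip{u-gu}{v-gv'}=\ip u{v-g^{-1}v}+\ip u{v'-gv'}\ge0 .
\]
For $0\le\theta\le1$ it follows that $\norm{(1-\theta)(u-gu)+\theta(v-gv')}\ge\theta\norm{v-gv'}$. Thus
\begin{equation}\label{eq:topo}
\mathsf d\big(u+\theta(v-u),\,u+\theta(v'-u)\big)\ge\theta\,\mathsf d(v,v').
\end{equation}
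This is the triangle comparison for nonnegative curvature \cite{BGP92}, in the special case of $\R^n/G$.

We deduce that for $0<\epsilon\le\delta\le1$,
\begin{equation}\label{eq:packconv}
\pack(\epsilon)^2\le4\,\pack(\delta)\,\pack\big(\epsilon^2/(8\delta)\big).
\end{equation}
Take a largest $\epsilon$-packing. Assigning each of its points to a nearest point of a largest $\delta$-packing divides it into at most $\pack(\delta)$ cells of quotient diameter at most $2\delta$. At least half of its points lie in cells with at least $\pack(\epsilon)/(2\pack(\delta))$ points.

For each such point $u$, replace every point $v$ of its cell by the representative in the orbit of $v$ nearest to $u$. Then form $u+\theta(v-u)$ with $\theta=\epsilon/(8\delta)$. The new points lie in the unit ball and within $\epsilon/4$ of $u$. Those built from different $u$ are at quotient distance greater than $\epsilon/2$. Those built from the same $u$ are at quotient distance greater than $\theta\epsilon$, by \eqref{eq:topo}. Counting them proves \eqref{eq:packconv}.

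\emph{Step 3: conclusion.} Let $1\le t_1\le t_2$. Apply \eqref{eq:packconv} with $\delta=t_1^{-1/2}$ and $\epsilon=(t_1t_2)^{-1/4}$. Using \eqref{eq:packZ} and $Z(64t_2)\le Z(t_2)$, we obtain
\[
Z(\sqrt{t_1t_2})^2\le4\cdot8^ne^{10n}Z(t_1)Z(t_2)\le e^{14n}Z(t_1)Z(t_2).
\]
Let $F(\ell)=b\ell+\log Z(e^\ell)$, and let $\ell_*$ maximize $F$ on $[0,\log T]$. If $\ell_1$ is the endpoint nearer to $\ell_*$, then $2\ell_*-\ell_1$ lies in the interval. Hence
\[
2F(\ell_*)\le F(\ell_1)+F(2\ell_*-\ell_1)+14n\le F(\ell_1)+F(\ell_*)+14n .
\]
Since $Z(1)\le|G|$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:pair}}

Rotate the columns of $X$ so that $x$ is the first. Let $x_\perp$ be the component of $x$ orthogonal to $gx$. It is nonzero almost surely, and
\[
\norm{x_\perp}^2=\norm x^2-\frac{\ip x{gx}^2}{\norm x^2}\ge\norm x^2-|\ip x{gx}|=\frac12\min_{h=\pm g}\norm{x-hx}^2 .
\]
Define $B_g=\norm{(I-\calP_g)x}^2/\norm{x_\perp}^2$. Given $x$, the range of $I-\calP_g$ is a uniformly random $k$-dimensional subspace of $(gx)^\perp$. So $B_g$ is independent of $x$, and is distributed as the squared length of a unit vector of $\R^{n-1}$ projected on a random $k$-dimensional subspace. The bound $\Prob[B_g\le rk/(n-1)]\le(er)^{k/2}$ follows from \cite[Lemma 2.2]{DG03} when $r<1$ and $d>1$, and is trivial otherwise. It implies \eqref{eq:beta}.

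Put $D=\calP_g-\calP_I$ and $u=X\beta_*$. The event $g\in\calR$ is $y^\top Dy\ge0$, so its probability given $X$ is at most
\[
\E[e^{\lambda y^\top Dy}\mid X]=\det(I-2\lambda D)^{-1/2}\exp\big(\lambda u^\top D(I-2\lambda D)^{-1}u\big).
\]
The matrix $D$ has trace zero and operator norm at most one. Hence the determinant factor is at most $\exp(2\lambda^2\norm D_F^2)$. For $h=\pm g$ we have $(I-\calP_g)h\calP_I=0$, and therefore
\[
\norm D_F^2=2\norm{(I-\calP_g)\calP_I}_F^2\le2\norm{(I-h)\calP_I}_F^2=2\Tr(A_h\calP_I).
\]
Next, $D(I-2\lambda D)^{-1}\preceq D+D^2/3$, and
\[
u^\top D^2u=-u^\top Du=\norm{(I-\calP_g)u}^2=\SNR\,B_g\norm{x_\perp}^2 .
\]
These bounds give \eqref{eq:chernoff}.

Finally, orthogonal invariance gives $\E[XX^\top\mid\calP_I]=n\calP_I$. By Jensen's inequality,
\[
\E\, e^{\theta\Tr(A_h\calP_I)}\le\E\, e^{\theta\Tr(A_hXX^\top)/n}=\det(I-2\theta A_h/n)^{-d/2}\le e^{2\theta a(h)d/n},
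\]
because the eigenvalues of $2\theta A_h/n$ are at most $1/2$. \qed

\subsection{Typical orbit sums}

This subsection compares $Z$ with the typical value of $\Theta$. Below, $\zeta,\zeta_1,\zeta_2$ are standard Gaussian vectors independent of each other and of all other variables. We write $D(\cdot\Vert\cdot)$ for relative entropy and $\mathrm I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem:info}
Let $x,x'$ be random vectors in $\R^n$ with finite moments of all orders. Put $v=x'-x$, $\bar x=(x+x')/2$ and $\gamma=\calN(0,tI)$, where $t>0$. For every measurable function $\hat v$,
\[
\mathrm I(x,x';\,v+\zeta_2\mid x'+\zeta_1)\le D(P_x\Vert\gamma)+D(P_{x'}\Vert\gamma)+\tfrac34\,\E\norm{v-\hat v(\bar x+\zeta)}^2 .
\]
\end{lemma}

\begin{proof}
For a vector $Y$ that is a linear function of $(x,x')$, let $J(Y)$ be the mutual information between $(x,x')$ and $Y$ plus standard Gaussian noise. The left side is $J(x',v)-J(x')$.

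We use the theorem of \cite[Section IV]{PP09} that $J(\sqrt{\lambda_1}Y_1,\dots,\sqrt{\lambda_m}Y_m)$ is jointly concave in $\lambda\in\R_+^m$. (Its Hessian is $-\frac12$ times the expected entrywise square of the posterior covariance matrix of $Y$.) Apply it to $(x',v,x)$ at the block weights $(1,1,0)$ and $(0,0,1)$:
\[
J(x',v)+J(x)\le2J\Big(\frac{x'}{\sqrt2},\frac v{\sqrt2},\frac x{\sqrt2}\Big)=2J\Big(\bar x,\frac{\sqrt3}2v\Big)\le2J(\bar x)+\frac34\,\E\norm{v-\hat v(\bar x+\zeta)}^2 .
\]
The equality holds because the two signals differ by a linear isometry. The last step is the chain rule, with the conditional information bounded using the reference law $\calN(\frac{\sqrt3}2\hat v,I)$.

For $Y\in\{x,x',\bar x\}$, comparison with the output law $\calN(0,(1+t)I)$ gives
\[
J(Y)=c_{n,t}+\frac{\E\norm Y^2}{2(1+t)}-D\big(P_{Y+\zeta}\Vert\calN(0,(1+t)I)\big),
\]
where $c_{n,t}$ does not depend on $Y$. By data processing, the divergence lies between $0$ and $D(P_Y\Vert\gamma)$. Since $2\norm{\bar x}^2\le\norm x^2+\norm{x'}^2$, we get
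\[
2J(\bar x)-J(x)-J(x')\le D(P_x\Vert\gamma)+D(P_{x'}\Vert\gamma).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:typical}
Let $G$ be any finite orthogonal group, $t>0$ and $x\sim\calN(0,I)$. If $\Prob[\Theta_{t/8}(x)\le M]\ge p>0$, then $Z(4e^{22/p}t)\le2p^{-2}e^{11/p}M$.
\end{lemma}

\begin{proof}
We rescale, so that from now on $x$ has law $\gamma=\calN(0,tI)$. The $G$-invariant set $E=\{u:\Theta_{1/8}(u)\le M\}$ then has $\gamma(E)\ge p$.

\emph{Step 1: a tilted law and its optimal coupling.} Fix an integer $j\ge1$. Let
\[
G_j=\{h\in G:U_t(h)\le j\},\qquad Z_j=\sum_{h\in G_j}z_t(h).
\]
Draw $h\in G_j$ with probability $z_t(h)/Z_j$. Given $h$, draw $x'\sim\calN(0,t\Sigma_h)$, where $\Sigma_h=(I+tA_h)^{-1}$. The law $\mu$ of $x'$ satisfies
\begin{equation}\label{eq:density}
\frac{d\mu}{d\gamma}(u)=\frac1{Z_j}\sum_{h\in G_j}e^{-\norm{u-hu}^2/2}\le\frac{\Theta_1(u)}{Z_j}.
\end{equation}
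It is $G$-invariant, because $G_j$ is closed under conjugation.

Couple $x\sim\gamma$ with $x'$ so as to minimize $\E\norm{x-x'}^2$, with $x$ and $h$ conditionally independent given $x'$. By Brenier's theorem \cite[Theorems 2.9 and 2.12]{Vil03}, the optimal coupling is unique. Moreover, there are proper, lower semicontinuous, conjugate convex functions $\varphi\in L^1(\gamma)$ and $\varphi^*\in L^1(\mu)$ with $\varphi(x)+\varphi^*(x')=\ip x{x'}$ almost surely. Uniqueness implies that $(gx,gx')$ has the same law as $(x,x')$ for every $g\in G$. Put $v=x'-x$ and $\bar x=(x+x')/2$.

\emph{Step 2: the displacement can be predicted from a noisy midpoint.} We construct $\hat v$ such that
\begin{equation}\label{eq:predict}
\E\norm{v-\hat v(\bar x+\zeta)}^2\le14j .
\end{equation}
Let $\varrho=\sqrt{t/(1+t)}$, and define
\[
X_1=\varrho(x+\zeta),\qquad X_2=\varrho(x'+\Sigma_h^{1/2}\zeta),\qquad\xi=(I-\Sigma_h^{1/2})\zeta .
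\]
Then $X_1\sim\gamma$, $X_2\sim\mu$ and $X_2-X_1=\varrho(v-\xi)$. Also $\E\ip v\xi=0$ and $\E\norm\xi^2\le\E\, U_t(h)\le j$. Let $\Delta=\varphi(X_1)+\varphi^*(X_2)-\ip{X_1}{X_2}\ge0$. The two couplings have the same marginals, so $2\E\Delta=\E\norm{X_2-X_1}^2-\E\norm v^2$. Hence
\begin{equation}\label{eq:gap}
2\E\Delta+(1-\varrho^2)\E\norm v^2=\varrho^2\E\norm\xi^2\le j .
\end{equation}

We turn this duality gap into a distance using Minty's parametrization \cite{Min62}, as in \cite{LN21,Car23}. For every $m\in\R^n$ there is a unique pair $(u,u')$ with $u'\in\partial\varphi(u)$ and $u+u'=2m$. Set $V(m)=u'-u$. Monotonicity of $\partial\varphi$ implies that $V$ is $2$-Lipschitz. For $m=(X_1+X_2)/2$, the subgradient inequalities for $\varphi$ at $u$ and $\varphi^*$ at $u'$ give
\[
\Delta\ge\ip{X_1-u}{u'-X_2}=\norm{X_1-u}^2=\tfrac14\norm{X_2-X_1-V(m)}^2 .
\]
Here $m=\varrho(\bar x+\zeta)-\varrho\xi/2$. With $\hat v(y)=V(\varrho y)$, it follows that
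\[
\norm{v-\hat v(\bar x+\zeta)}\le(1-\varrho)\norm v+2\sqrt\Delta+2\norm\xi .
\]
By \eqref{eq:gap} and the Cauchy--Schwarz inequality, the $L^2$ norms of the first two terms sum to at most $\sqrt{3j}$. Since $(\sqrt3+2)^2<14$, this proves \eqref{eq:predict}.

\emph{Step 3: comparison of posterior entropies.} Let $g$ be uniform on $G$ and independent of everything else. For fixed $u$ and $r>0$, put $H_r(u)=H(g\mid\sqrt r\,gu+\zeta)$. Then
\begin{equation}\label{eq:H}
\log\Theta_r(u)\le H_r(u)\le\log\Theta_{r/4}(u).
\end{equation}
To see this, let $\Lambda_f=\exp(\sqrt r\ip{fu-u}\zeta-r\norm{fu-u}^2/2)$ for $f\in G$. By symmetry, $H_r(u)=\E\log\sum_f\Lambda_f$. The lower bound follows from convexity in $\zeta$. For the upper bound, conditional entropy is at most the cross-entropy with the distribution proportional to the square root of the likelihood. That cross-entropy is $\E\log\sum_f\Lambda_f^{1/2}\le\log\sum_f\E\Lambda_f^{1/2}=\log\Theta_{r/4}(u)$.

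For the rest of this step, condition on $x\in E$, and write $\E_E$ for the conditional expectation. The law of $(x,x')$ is still $G$-invariant, and its density with respect to the unconditioned law is at most $1/p$. So the left side of \eqref{eq:predict} becomes at most $14j/p$. By \eqref{eq:density},
\[
D(P_x\Vert\gamma)\le\log\frac1p,\qquad D(P_{x'}\Vert\gamma)\le\log\frac1p+\E_E\log\Theta_1(x')-\log Z_j .
\]

Let $Y_1=gx'+\zeta_1$ and $Y_2=gv+\zeta_2$. Their difference is $gx$ plus Gaussian noise of variance two. By \eqref{eq:H},
\[
H(g\mid x,x',Y_1)\ge\E_E\log\Theta_1(x'),\qquad H(g\mid x,x',Y_1,Y_2)\le\E_EH_{1/2}(x)\le\log M .
\]
The difference of these two entropies is
\[
\mathrm I(g;Y_2\mid x,x',Y_1)\le\mathrm I(g,x,x';Y_2\mid Y_1)=\mathrm I(gx,gx';Y_2\mid Y_1).
\]
Since $(gx,gx')$ has the law of $(x,x')$, Lemma~\ref{lem:info} bounds the right side, and we obtain
\[
\E_E\log\Theta_1(x')-\log M\le2\log\frac1p+\E_E\log\Theta_1(x')-\log Z_j+\frac{11j}p .
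\]
The expectations are finite and cancel. Thus $Z_j\le p^{-2}e^{11j/p}M$.

\emph{Step 4: summation.} Let $K=4e^{22/p}$. Group the elements $h$ by the smallest $j\ge1$ with $h\in G_j$, and apply Lemma~\ref{lem:basic}(ii):
\[
Z(Kt)\le\sum_{j\ge1}K^{-(j-1)/2}Z_j\le2p^{-2}e^{11/p}M .\qedhere
\]
\end{proof}

\subsection{Proof of Lemmas \ref{lem:oracle}, \ref{lem:weak} and \ref{lem:count}}

All three proofs start from one change of measure. It is a form of the meta-converse of \cite{PPV10}, and of the Voronoi tiling argument for lattices \cite{CDLP13}.

Condition on the design. We can write $y=g_*y_0$, where $y_0$ is independent of $g_*$ and has a positive density $f$. For a list $\calL$ of size $L$, define
\[
\psi(y)=\frac1{|G|}\sum_{g\in G}\Prob[g\in\calL(gy)]\in[0,1],
\]
where the probability is over the randomization of the list. The success probability is $\int\psi f$, and $\sum_h\psi(hy)\le L$ for all $y$. Therefore, for every probability density $\tilde f$,
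\begin{equation}\label{eq:meta}
\E\Big[\psi(y_0)\sum_{h\in G}\frac{\tilde f(hy_0)}{f(y_0)}\Big]=\int\tilde f(y)\sum_{h\in G}\psi(h^{-1}y)\,dy\le L .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Given $x$, we have $y_0=u+\zeta$ with $u=\sqrt s\,x$. Let $P(x)=\E_\zeta\psi(u+\zeta)$, and suppose $P(x)>0$. Let $m=\E_\zeta[\psi(u+\zeta)\zeta]/P(x)$. Jensen's inequality gives $P(x)e^{\norm m^2}\le\E_\zeta e^{\ip m\zeta}=e^{\norm m^2/2}$, that is, $P(x)\le e^{-\norm m^2/2}$.

Apply \eqref{eq:meta} with $\tilde f=f$, and write $b_h=h^{-1}u-u$. By Jensen's inequality again,
\[
L\ge P(x)\sum_he^{\ip{b_h}m-\norm{b_h}^2/2}\ge P(x)e^{-\norm m^2/2}\sum_he^{-\norm{b_h}^2}\ge P(x)^2\,\Theta_{2s}(x).
\]
Since $\E P(x)\ge p$, we have $P(x)\ge p/2$ with probability at least $p/2$. On that event $\Theta_{2s}(x)\le4L/p^2$. Now apply Lemma~\ref{lem:typical} with $t=16s$.
\end{proof}

In the remaining two proofs, $f$ is the density of $\calN(0,\Sigma)$ with $\Sigma=I+\frac{s'}dXX^\top$. Expectations now include the average over $X$.

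\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Let $\ell_h=\log(f(y_0)/f(hy_0))$ and $D_h=\E\ell_h$. Thus $D_h$ is the mean divergence from $\calN(0,\Sigma)$ to $\calN(0,\Sigma')$, where $\Sigma'=h^\top\Sigma h$. In particular $D_{\pm I}=0$. We claim that
\begin{equation}\label{eq:KL}
D_h\le2\tau(s')a(h).
\end{equation}
Conditioning on $\beta_*$ can only increase the divergence, so $D_h\le s'a(h)/2$. On the other hand, $\Sigma,\Sigma'\succeq I$, so the symmetrized divergence satisfies
\[
\tfrac12\Tr\big[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big]\le\tfrac12\norm{\Sigma-\Sigma'}_F^2 .
\]
The matrix $\Sigma-\Sigma'$ is $s'/d$ times a sum of $d$ independent centered copies of $xx^\top-h^\top xx^\top h$, with $x\sim\calN(0,I)$. The mean squared Frobenius norm of each copy is
\[
2\E\big[\norm x^4-\ip x{hx}^2\big]\le2\E\big[\norm x^2\norm{x-hx}^2\big]=2(n+2)a(h).
\]
Hence $D_h\le2(s')^2a(h)n/d$, and \eqref{eq:KL} follows.

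The mean of the negative part of $\ell_h$ is at most $\E(e^{-\ell_h}-1)_+$, which is the total variation distance between the two laws. By Pinsker's inequality,
\[
\E(\ell_h)_+\le D_h+\sqrt{D_h/2}\le14D_h+0.01 .
\]
Let $P=\E\psi(y_0)\ge p$. By \eqref{eq:meta} with $\tilde f=f$ and Jensen's inequality,
\[
L\ge\sum_h\E[\psi(y_0)e^{-\ell_h}]\ge P\sum_he^{-\E(\ell_h)_+/P}\ge pe^{-0.01/p}\sum_he^{-14D_h/p}.
\]
The terms $h=\pm I$ equal one. By \eqref{eq:KL} and Lemma~\ref{lem:basic}(i), every other term is at least $e^{-ta(h)/10}\ge z_t(h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Take $\tilde f$ to be the density of $\calN(0,(1+s')I)$. Since $s'\ge1$, the sum inside the expectation in \eqref{eq:meta} is at least
\begin{equation}\label{eq:count}
|G|\,(2s')^{-n/2}\exp\Big(-\frac{\norm{y_0}^2}{2(1+s')}\Big)\,(s')^{d/2}\det(X^\top X/d)^{1/2}.
\end{equation}
We have $\E\norm{y_0}^2=n(1+s')$. By Gram--Schmidt, $\det(X^\top X)$ is a product of independent $\chi^2_j$ variables, $k+1\le j\le n$. For $j\ge2$ we have $\E(\chi_j^2)^{-1/2}\le2/\sqrt j$. Since $\prod_{j=k+1}^nj\ge(d/e)^d$, it follows that $\E\det(X^\top X/d)^{-1/2}\le4^n$.

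By Markov's inequality, outside an event of probability $p/2$, the quantity \eqref{eq:count} is at least
\[
|G|\,(s')^{-k/2}\cdot2^{-n/2}e^{-2n/p}\,p\,4^{-n-1}.
\]
The expectation of $\psi(y_0)$ outside that event is at least $p/2$. The lemma follows from \eqref{eq:meta}.
\end{proof}

\subsection{The examples and the proof of Corollary \ref{cor:sym}}\label{app:examples}

Let $\Gamma$ be a nontrivial permutation group, and write $Z_\Gamma$ for its function \eqref{eq:Z}. An $\ell$-cycle contributes $1-q^\ell$ to $\det(I-qg)$ and $1-(-q)^\ell$ to $\det(I+qg)$. So $z_t(-g)\le z_t(g)$ for $g\in\Gamma$. Also $z_t(-I)\le z_t(g)$ for every $g$, and therefore $Z_{\pm\Gamma}-1\le3(Z_\Gamma-1)$. By Lemma~\ref{lem:basic}(iii),
\[
s_0(\Gamma)\le s_0(\pm\Gamma)\le36\,s_0(\Gamma).
\]

\emph{Blocks and all permutations.} For $t\ge1$, an $\ell$-cycle contributes to $z_t$ a factor between $(5t)^{-(\ell-1)/2}$ and $t^{-(\ell-1)/2}$. The upper bound uses $\prod_{j=1}^{\ell-1}|1-e^{2\pi ij/\ell}|=\ell$. If $\mathfrak c(g)$ counts cycles and $Q(\theta)=\sum_{g\in\Gamma}\theta^{n-\mathfrak c(g)}$, then
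\begin{equation}\label{eq:Q}
Q\big((5t)^{-1/2}\big)\le Z_\Gamma(t)\le Q\big(t^{-1/2}\big).
\end{equation}
For $n/r$ blocks of size $r$ we have $Q(\theta)=\prod_{j<r}(1+j\theta)^{n/r}$. This lies between $1+\theta n(r-1)/2$ and $e^{\theta n(r-1)/2}$, so $s_0\asymp(nr)^2$. For bounded $\nu$, $|G|^{2/k}-1\asymp r^{2\nu}$. Taking $r=n$ gives the first row of Table~\ref{tab}.

\emph{Sign changes.} Here $Z(t)=(1+(1+4t)^{-1/2})^n$ and $|G|^{2/k}=4^\nu$.

\emph{Shifts and graphs.} We use the exponential bounds of Lemma~\ref{lem:basic}(i), noting that $a(g)$ is twice the number of coordinates moved. Each of the $n-1$ nontrivial shifts has $a(g)=2n$, so $s_0\asymp(\log n)/n$. At most $m^j$ vertex permutations move $j$ vertices, and each moves between $j(m-2)/2$ and $jm$ pairs. Summing over $j$ for the upper bound, and keeping only transpositions for the lower bound, gives $s_0\asymp(\log m)/m$. In both examples $|G|^{2/k}-1\asymp s_0$.

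\begin{proof}[Proof of Corollary~\ref{cor:sym}]
The claim on exact recovery follows from Theorem~\ref{thm:main} and the first row of the table. For almost exact recovery we may assume $\epsilon<2$.

Let $s=n^{2/(1-\rho)+\epsilon/2}$. By \eqref{eq:Q} and Stirling's formula, $\log N(s)=O(n^{1-\epsilon/4})$. A permutation with at least $\eta n$ errors has weight at least $e^{\eta n/8}$ in Theorem~\ref{thm:list}(a). So \eqref{eq:mle} makes that many errors with probability at most $3N(s)e^{-\eta n/8}$. This tends to zero for $\eta=n^{-\epsilon/8}$.

Conversely, let $s=n^{2/(1-\rho)-\epsilon}$. Suppose an estimator makes at most $\eta n$ errors with probability at least $1/2$ whenever $\SNR\ge s$. The permutations within Hamming distance $\eta n$ of it, with both signs, form a list of size at most $4n^{\eta n}$. By Theorem~\ref{thm:list}(b) with $p=1/2$,
\[
4n^{\eta n}\ge C_p^{-1}\,n!\,(1+C_p^\nu s)^{-k/2}=n^{(1-\rho)\epsilon n/2-o(n)}.
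\]
Hence $\eta\ge(1-\rho)\epsilon/2-o(1)$.
\end{proof}

\end{document}
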